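\documentclass[11pt]{article}

\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\conv}{conv}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{A Short Proof of Directional Stationarity for the Randomized Active-Set DCA}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
RA-DCA is a randomized method, due to Niu, for minimizing a smooth function
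minus a finite maximum of smooth convex functions.  Its main convergence
theorem says that, almost surely, all accumulation points are directionally
stationary.  We give a shorter proof that never estimates the distance
between consecutive iterates.  One comparison of function values shows that
the linearization vectors tend to the gradient of the smooth term along every
convergent subsequence, and the vertex safeguard transfers this limit to each
active gradient.  The original hypotheses of strong convexity and a Lipschitz
gradient are not used, and the smooth term need not be convex.  When its
gradient is Lipschitz, the same comparison shows that one sampled direction
per iteration suffices.
\end{abstract}

\noindent\textbf{Keywords:} DC programming, RA-DCA, directional stationarity,
random sketching

\medskip

\noindent\textbf{MSC2020 subject classifications.} 90C26, 65K05, 49J52, 68W20

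\section{Introduction}

\subsection{Motivation and contributions}

Many nonsmooth difference-of-convex (DC) programs ask to minimize
\begin{equation}\label{eq:problem}
        F(x)=g(x)-h(x),\qquad h(x)=\max_{i\in\cI}\psi_i(x),\qquad x\in\R^n,
\end{equation}
with $g$ smooth, $\cI$ finite, and every $\psi_i$ smooth and convex.  The DC
algorithm (DCA) \cite{pham1997} repeatedly replaces $h$ by an affine minorant,
and it can stall at a point where $F$ still has a descent direction.  Pang,
Razaviyayn, and Alvarado \cite{pang2017} avoid such points by solving a
subproblem for each nearly active piece, or for a randomly drawn one.  Niu's
RA-DCA \cite{niu2026} instead uses a random sketch to find a nearly active
gradient that is far from $\nabla g$.  Its accumulation points are almost
surely directionally stationary \cite[Theorem~4.7]{niu2026}.

The proof in \cite{niu2026}, which is the only one we know of, runs through
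the step length $\norm{x^{k+1}-x^k}$.  Strong convexity gives a quadratic
growth inequality, then a sufficient-decrease lemma, and hence vanishing
steps.  Near a nonstationary point, the safeguard, the optimality equation of
the subproblem, and the Lipschitz constant of $\nabla g$ bound the steps from
below, which is a contradiction.

Our contribution is to remove both step-length estimates, together with the
tools and hypotheses behind them.  They are replaced by inequality
\eqref{eq:key} below, which comes from the convexity of the pieces and the
fact that $x^{k+1}$ is a minimizer.  The rest is a telescoping sum, the
definition of the derivative, and the Borel--Cantelli lemma.  The resulting
Theorem~\ref{thm:main} contains Niu's theorem and applies to continuously
differentiable $g$ with no curvature assumption.

The ingredients have precedents.  Passing to the limit in the minimality of a
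majorizing function is the method of Razaviyayn, Hong, and Luo
\cite[Theorem~1]{razaviyayn2013}.  Le Thi, Huynh, and Pham Dinh
\cite[Theorem~3.1]{lethi2026} use it to obtain directional stationarity
without strong convexity, for a monotone scheme that keeps the best of several
subproblems.  Neither theorem covers RA-DCA, which solves one subproblem and
may increase $F$.  Reading the decrease of a DCA step as the error in an
approximate subgradient inequality appears in \cite{elhalabi2023}.  The
convergence of approximate subgradients to a gradient is a classical idea of
\v{S}mulian; see \cite{asplund1969}.  From \cite{niu2026} we keep the
Borel--Cantelli step and the two-sided use of the embedding, in a form close
to that of its Proposition~A.1.  None of these results is invoked in the
proof.

\subsection{Organization}

Sections \ref{sec:problem} and \ref{sec:algorithm} recall the stationarity
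notion and the algorithm.  The complete proof occupies Sections
\ref{sec:basic} and \ref{sec:main}.  Sections \ref{sec:budget} and
\ref{sec:block} record by-products on the sketch size and on sums of maxima,
and Section \ref{sec:conclusion} concludes.  Appendix \ref{sec:rate} gives a
residual bound.

\section{Problem class and stationarity}
\label{sec:problem}

Let $\cA(x)=\{i\in\cI:\psi_i(x)=h(x)\}$.  A point $x$ is \emph{directionally
stationary} for \eqref{eq:problem} when
\[
        F'(x;d)=\ip{\nabla g(x)}{d}-\max_{i\in\cA(x)}\ip{\nabla\psi_i(x)}{d}
\]
is nonnegative for every $d\in\R^n$.  This expression vanishes identically if
\begin{equation}\label{eq:goal}
        \nabla\psi_i(x)=\nabla g(x)\quad\text{for all }i\in\cA(x),
\end{equation}
so it is enough to verify \eqref{eq:goal} at accumulation points.

\section{The RA-DCA algorithm}
\label{sec:algorithm}

The inputs of \cite[Algorithm~1]{niu2026} are a point $x^0$, a parameter
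$\sigma\ge0$, and tolerances $\eps_k,\tau_k\ge0$.  As the theorem concerns
infinite runs, we omit the stopping test.  Iteration $k$ has three steps.
\begin{enumerate}
\item Put $g_k=\nabla g(x^k)$ and
$\cA_k=\{i\in\cI:\psi_i(x^k)\ge h(x^k)-\eps_k\}$.  Draw a random matrix
$D_k\in\R^{m_k\times n}$ and compute
\[
        \widehat R_k=\max_{i\in\cA_k}\norm{D_k(\nabla\psi_i(x^k)-g_k)}.
\]
\item If $\widehat R_k>\tau_k$, let $v^k$ be a gradient $\nabla\psi_i(x^k)$
attaining this maximum (the \emph{vertex safeguard}).  Otherwise let $v^k$
minimize $\norm{D_k(v-g_k)}_\infty$ over
$v\in\conv\{\nabla\psi_i(x^k):i\in\cA_k\}$, which is a linear program.
\item Let $x^{k+1}$ be a global minimizer of
\[
        q_k(x)=g(x)-\ip{v^k}{x-x^k}+\frac\sigma2\norm{x-x^k}^2 .
\]
\end{enumerate}
All we need from the second step is that, in either branch,
\begin{equation}\label{eq:rule}
        v^k\in\conv\{\nabla\psi_i(x^k):i\in\cA_k\}
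        \quad\text{and}\quad
        \widehat R_k\le\max\{\tau_k,\norm{D_k(v^k-g_k)}\}.
\end{equation}

\section{Convergence analysis}

\subsection{Basic assumptions and the linearization vectors}
\label{sec:basic}

\begin{assumption}\label{ass:basic}
The functions $g$ and $\psi_i$ are continuously differentiable, the $\psi_i$
are convex, $\inf F>-\infty$, and $\sum_k\eps_k<\infty$.  Each $q_k$ has a
minimizer, so that the iteration is defined.
\end{assumption}

This is implied by \cite[Assumption~4.1]{niu2026}.  That assumption also asks
for $g$ to be convex with a Lipschitz gradient, for a compact level set, and
for uniform strong convexity of the $q_k$, which supplies their minimizers.
The following lemma holds for every realization of the sketches.

\begin{lemma}\label{lem:limit}
Under Assumption \ref{ass:basic}, if $x^k\to\bar x$ along a subsequence, then
$v^k\to\nabla g(\bar x)$ along the same subsequence.
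\end{lemma}

\begin{proof}
Put $\Delta_k=F(x^k)-F(x^{k+1})+\eps_k$.  For $i\in\cA_k$, convexity gives
\[
        h(x^{k+1})\ge\psi_i(x^{k+1})
        \ge h(x^k)-\eps_k+\ip{\nabla\psi_i(x^k)}{x^{k+1}-x^k}.
\]
By averaging, this lower bound on $h(x^{k+1})$ also holds with $v^k$ in place
of $\nabla\psi_i(x^k)$.  Hence
\[
        q_k(x^{k+1})\ge g(x^{k+1})-h(x^{k+1})+h(x^k)-\eps_k=g(x^k)-\Delta_k .
\]
Since $q_k(x^k+d)\ge q_k(x^{k+1})$, it follows that
\begin{equation}\label{eq:key}
        \ip{v^k}{d}\le g(x^k+d)-g(x^k)+\frac\sigma2\norm{d}^2+\Delta_k
        \quad\text{for all }d\in\R^n .
\end{equation}
Taking $d=0$ shows $\Delta_k\ge0$.  By telescoping,
$\sum_k\Delta_k\le F(x^0)-\inf F+\sum_k\eps_k<\infty$, so $\Delta_k\to0$.
Now apply \eqref{eq:key} to $td$ with $t>0$.  Along the subsequence,
\[
        \limsup_k\,\ip{v^k}{d}
        \le\frac{g(\bar x+td)-g(\bar x)}{t}+\frac{\sigma t}{2}\norm{d}^2 .
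\]
The right side tends to $\ip{\nabla g(\bar x)}{d}$ as $t\downarrow0$.  Using
both $d$ and $-d$ gives $\ip{v^k}{d}\to\ip{\nabla g(\bar x)}{d}$ for every
$d$.
\end{proof}

\subsection{Almost-sure directional stationarity}
\label{sec:main}

The remaining hypotheses are Assumptions 4.3 and 4.5 of \cite{niu2026}, except
that we do not need $D_k$ to be independent of the past.

\begin{assumption}[Embedding]\label{ass:embed}
There are $\eta\in(0,1)$ and a summable sequence $\delta_k$ such that, for
each $k$, the following fails with probability at most $\delta_k$:
\begin{equation}\label{eq:embed}
        (1-\eta)\norm z\le\norm{D_kz}\le(1+\eta)\norm z
        \quad\text{for all }z\in\cS_k,
\end{equation}
where $\cS_k=\operatorname{span}\{g_k,\nabla\psi_i(x^k):i\in\cA_k\}$.
\end{assumption}

\begin{assumption}[Active-set consistency]\label{ass:active}
Almost surely, whenever a subsequence of $\{x^k\}$ converges to a point
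$\bar x$ and $i\in\cA(\bar x)$, we have $i\in\cA_k$ for infinitely many
indices $k$ of that subsequence.
\end{assumption}

\begin{theorem}[Directional stationarity]\label{thm:main}
Let Assumptions \ref{ass:basic}, \ref{ass:embed}, and \ref{ass:active} hold,
and let $\tau_k\to0$.  Then, almost surely, all accumulation points of the
RA-DCA iterates are directionally stationary.
\end{theorem}

\begin{proof}
By the Borel--Cantelli lemma, almost every run satisfies \eqref{eq:embed} for
all large $k$, as well as the property in Assumption \ref{ass:active}.  Fix
such a run, an accumulation point $\bar x$, and $i\in\cA(\bar x)$.  Choose a
subsequence $x^k\to\bar x$ on which $i\in\cA_k$ and \eqref{eq:embed} holds.
Both $\nabla\psi_i(x^k)-g_k$ and $v^k-g_k$ lie in $\cS_k$, so \eqref{eq:rule}
gives
\begin{equation}\label{eq:chain}
        (1-\eta)\norm{\nabla\psi_i(x^k)-g_k}
        \le\widehat R_k
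        \le\max\{\tau_k,(1+\eta)\norm{v^k-g_k}\}.
\end{equation}
By Lemma \ref{lem:limit} and the continuity of $\nabla g$, the right side
tends to zero.  Thus $\nabla\psi_i(\bar x)=\nabla g(\bar x)$, which is
\eqref{eq:goal}.
\end{proof}

This proves \cite[Theorem~4.7]{niu2026} in full.  Since $\Delta_k\ge0$, all
iterates lie in $\{x:F(x)\le F(x^0)+\sum_k\eps_k\}$.  Accumulation points
therefore exist when this set is compact, as it is assumed to be in
\cite{niu2026}.

\begin{remark}
Assumption \ref{ass:active} cannot simply be dropped.  Adapting an example of
\cite{pang2017}, take $F(x)=\frac12x^2-\max\{0,-x\}$, $\sigma=1$, $x^0=1$, and
$\eps_k=2^{-k-1}$.  For any sketches, $\cA_k$ contains only the zero piece and
$x^k=2^{-k}\to0$, whereas $F'(0;-1)=-1$.
\end{remark}

\subsection{Sampling budget}
\label{sec:budget}

Suppose in this subsection that $\nabla g$ is $L_g$-Lipschitz with $L_g>0$,
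and put $L=L_g+\sigma$.  Then
$g(x^k+d)-g(x^k)\le\ip{g_k}{d}+\frac{L_g}{2}\norm d^2$, and the choice
$d=(v^k-g_k)/L$ in \eqref{eq:key} yields a quantitative form of Lemma
\ref{lem:limit}:
\begin{equation}\label{eq:quant}
        \norm{v^k-g_k}^2\le2L\Delta_k .
\end{equation}

For its Gaussian and spherical sketches, \cite{niu2026} verifies Assumption
\ref{ass:embed} by singular-value concentration, with $m_k$ of order
$\eta^{-2}(\dim\cS_k+\log(1/\delta_k))$.  Inequality \eqref{eq:quant} makes
this unnecessary for the asymptotic conclusion.  Write
\[
        R_k=\max_{i\in\cA_k}\norm{\nabla\psi_i(x^k)-g_k},
\]
and let $\E_k$ be expectation given the history before $D_k$ is drawn.  The
inputs are deterministic, and ties in the algorithm are broken measurably.

\begin{proposition}[Any sketch size suffices]\label{prop:one}
Let Assumptions \ref{ass:basic} and \ref{ass:active} hold, let $\nabla g$ be
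Lipschitz, and let $\tau_k\to0$.  Let $a\in\R^n$ be standard Gaussian, or
uniform on the sphere of radius $\sqrt n$.  Suppose that $m_k\ge1$ is
determined by the history and that, given the history, each row of $D_k$ is
distributed as $a/\sqrt{m_k}$.  Then, almost surely, $R_k\to0$ and all
accumulation points are directionally stationary.
\end{proposition}

\begin{proof}
Rotation invariance gives $\E|\ip az|=c\norm z$ with $c=\E|a_1|>0$.  Since
$\norm{D_kz}\ge\norm{D_kz}_1/\sqrt{m_k}$, we have
$\E_k\norm{D_kz}\ge c\norm z$ for every $z$ determined by the history.  Also,
the Frobenius norm satisfies $\E_k\norm{D_k}_{\rm F}^2=n$.  Therefore
\eqref{eq:rule}, the Cauchy--Schwarz inequality, and \eqref{eq:quant} give
\[
        cR_k\le\E_k\widehat R_k
        \le\tau_k+\E_k\bigl[\norm{D_k}_{\rm F}\norm{v^k-g_k}\bigr]
        \le\tau_k+\sqrt{2nL\,\E_k\Delta_k}.
\]
The nonnegative series $\sum_k\E_k\Delta_k$ has expectation at most
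$F(x^0)-\inf F+\sum_k\eps_k$, so its terms tend to zero almost surely.  Hence
$R_k\to0$ almost surely.  Assumption \ref{ass:active} and continuity of the
gradients then give \eqref{eq:goal} at every accumulation point.
\end{proof}

Arguments by conditional expected decrease are standard for randomized methods;
compare \cite[Section~5.2]{pang2017}.  Greenstein and Hallak
\cite{greenstein2026} also reach directional stationarity with one random
direction per iteration, and need no consistency assumption.  They add an
exploration step to the method, whereas Proposition \ref{prop:one} leaves
RA-DCA unchanged.

\subsection{Finite block extensions}
\label{sec:block}

The proof of Theorem \ref{thm:main} uses that every member of $\cA_k$ is
$\eps_k$-active, but not that $\cA_k$ contains all such indices.  It therefore
covers the block method of \cite[Corollary~4.9]{niu2026}.  Indeed,
\[
        \sum_{\ell=1}^p\max_{i\in\cI_\ell}\psi_{\ell i}
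        =\max_{(i_1,\ldots,i_p)}\sum_{\ell=1}^p\psi_{\ell i_\ell},
\]
and one takes for $\cA_k$ the product of the $\eps_{\ell k}$-active sets of
the blocks, with $\eps_k=\sum_\ell\eps_{\ell k}$.  Blockwise consistency gives
Assumption \ref{ass:active} after $p$ extractions of subsequences.  If the
safeguard attains only a fixed fraction $\theta>0$ of $\widehat R_k$, as in
\cite[Corollary~B.1]{niu2026}, replace $1+\eta$ by $(1+\eta)/\theta$ in
\eqref{eq:chain}.

\section{Conclusions}
\label{sec:conclusion}

Two facts account for the stationarity of RA-DCA.  Minimality in the
subproblem forces $v^k-g_k\to0$ along convergent subsequences, whichever
convex combination is selected.  The safeguard then forces the same for every
nearly active gradient.  Neither fact depends on step lengths or on curvature
bounds for $g$.

\appendix

\section{Residual Bound}
\label{sec:rate}

Keep the notation and the Lipschitz hypothesis of Section \ref{sec:budget},
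and put $B_N=F(x^0)-\inf F+\sum_{k=0}^N\eps_k$.

\begin{proposition}
Let Assumption \ref{ass:basic} hold and let $\tau_k$ be nonincreasing.  On any
run satisfying \eqref{eq:embed} for $\lfloor N/2\rfloor\le k\le N$,
\[
        \min_{\lfloor N/2\rfloor\le k\le N}R_k
        \le\frac1{1-\eta}
        \max\left\{\tau_{\lfloor N/2\rfloor},\,
        (1+\eta)\sqrt{\frac{4LB_N}{N+1}}\right\}.
\]
\end{proposition}

\begin{proof}
The range contains at least $(N+1)/2$ indices and
$\sum_{k=0}^N\Delta_k\le B_N$, so one of these indices has
$\Delta_k\le2B_N/(N+1)$.  At that index \eqref{eq:chain} holds for every
$i\in\cA_k$.  Combine it with \eqref{eq:quant}.
\end{proof}

The corresponding bound in \cite[Proposition~A.1]{niu2026} has $L^2/\mu$ in
place of $L$, where $\mu\le L$ is the strong convexity modulus of the
subproblems.  For the standard DCA, gradient rates without strong convexity
are known; see \cite{abbaszadehpeivasti2021,khamaru2018}.

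\end{document}
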